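\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\obs}{\mathit{Obs}}
\newcommand{\dur}{\mathit{Dur}}
\newcommand{\cost}{\mathit{Cost}}
\newcommand{\mc}{\overline{\mathit{Cost}}}
\newcommand{\exc}{\mathit{exc}}
\newcommand{\ch}{\mathit{ch}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\dtamu}{\mathrm{DTA}_\mu}
\newcommand{\est}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Dynamic Observers for Timed Systems: Undecidability,
and Approximation with Two Extra Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
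Cassez asked whether one can decide if a timed automaton is diagnosable
by a dynamic observer with given clock resources and a given bound on its
mean cost. We show that this is undecidable for every fixed resource, and
that for observers without clocks the optimal cost cannot even be
approximated. Two relaxations together make synthesis possible for all
timelock-free systems. Given $\eps>0$, one can in doubly exponential time
either refute the bound, or build an observer that exceeds it by at most
$\eps$ and uses two more clocks, a finer granularity and larger
constants. Neither relaxation suffices alone, and the relaxed problem is
2EXPTIME-hard.
\end{abstract}

\section{Introduction}

Fault diagnosis~\cite{sampath} is the task of inferring, from the visible
events of a system, that a hidden fault has occurred. A \emph{dynamic
observer} turns sensors on and off according to what it has seen, and
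pays for those it uses. For finite automata and a given detection delay,
Cassez and Tripakis~\cite{ct} compute in doubly exponential time both a
most permissive observer and an observer of least mean cost.
\smallskip

\noindent{\itshape\bfseries Dynamic Observers for Timed Automata.}
Diagnosability of timed automata is PSPACE-complete~\cite{tripakis}.
Finding a diagnoser that is a deterministic timed automaton with a given
\emph{resource} (clocks, maximal constant and granularity) is
2EXPTIME-complete~\cite{bcd}. Building on this, Cassez~\cite{cassez}
gave a 2EXPTIME construction of a most permissive timed observer with a
given resource. That construction ignores costs. For the \emph{bounded
cost} problem he gave a 2EXPTIME lower bound, left decidability open, and
suggested that a 2EXPTIME algorithm might exist. We know of no later
solution.
\smallskip

\noindent{\itshape\bfseries Contribution and Related Work.}
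We settle the bounded cost problem. Throughout, observers have finitely
many locations, prices depend only on the sets of active sensors, and
systems are timelock-free.
\begin{enumerate}
\item The problem is undecidable for every fixed resource, already for
  systems with one clock and five events. For systems with three clocks,
  one cannot even separate the case where an observer without clocks
  meets the bound from the case where no observer of any resource does
  (Section~\ref{sec-undec}).
\item For observers without clocks, no algorithm approximates the optimal
  cost within any constant factor, when sets of sensors have price $0$ or
  $1$. When each sensor has price $1$, an additive gap arbitrarily close
  to $1$ is undecidable (Section~\ref{sec-gap}).
\item If the synthesized observer may exceed the bound by $\eps$
  \emph{and} use two more clocks, with finer and larger constants, the
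  problem is 2EXPTIME-complete (Section~\ref{sec-approx}). Thus a cost
  guarantee is available within the time bound of~\cite{cassez}. Zeno
  behaviours need not be excluded.
\end{enumerate}

The closest work is that of Degorre et al.~\cite{degorre} (see
also~\cite{hunter}). They show that mean-payoff games with imperfect
information are undecidable, and decidable when the weights are visible.
From~\cite{degorre,abk} we take the idea of checking a counter by a
hidden run that adds up its updates with a guessed sign. Two things have
to be added here. An observer has no control over the system, and its
cost depends only on dates of events that it sees, so the sign must be
hidden from clocks of unknown precision. Our second result needs a
different simulation, one that survives multiplicative errors.

Mean-payoff timed games are also undecidable~\cite{bcr,guha}, but there
the players choose delays and know the exact clock values. Qualitative
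timed synthesis is undecidable when resources are not bounded
(see~\cite{lasota}), whereas our first result holds for each bounded
resource. The observation cost minimized in~\cite{bulychev} is that of a
fixed set of predicates and does not accumulate over time.

\section{Preliminaries}

\subsection{Timed Automata}
We use timed automata (TA) as in~\cite{ad,cassez}. Guards are
conjunctions of comparisons of a clock with an integer, invariants are
conjunctions of upper bounds, and numbers are written in binary. Runs are
finite, start in the initial state and may end with a delay. The duration
of a run $\varrho$ is $\dur(\varrho)$.

A \emph{plant} is a TA $A$ with clocks $X$ over
$\Sigma\cup\{\tau,f\}$, where $\Sigma$ is a finite set of events, $\tau$
is silent and $f$ is the fault. Plants are \emph{timelock-free}: every run
has extensions of arbitrarily large duration. A run is \emph{non-faulty}
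if it contains no $f$. It is \emph{$\Delta$-faulty} if it lasts at least
$\Delta$ time units after its first $f$.

\subsection{Regions}
Fix a granularity $1/p$ and a bound for each clock. Region equivalence is
a time-abstract bisimulation that respects every comparison of a clock
with a multiple of $1/p$ up to its bound~\cite{ad}. The number of regions
is exponential in the number of clocks and in the binary sizes of $p$ and
of the bounds. Equivalent valuations remain equivalent when a new clock
of value $0$ is added to both. The \emph{region graph} has pairs
(location, region) as vertices. Its edges are the discrete transitions
and the moves to the immediate time successor. A move of the second kind
can be made with a delay of at most $1$ from any valuation of its source.

\subsection{Energy Games}\label{sec-energy}
Consider a turn-based two-player game on a finite graph with integer edge
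weights. If one player has a strategy that keeps all partial sums of
weights below some common bound, then she has a positional one. This can
be decided, and the strategy computed, in time polynomial in the size of
the graph and in the largest absolute weight~\cite{brim}.

\section{Observer Synthesis Problems \& Known Results}

\subsection{Dynamic Observers}
A \emph{resource} $\mu=(Y,K,1/m)$ allows the clocks $Y$ to be compared
with the multiples of $1/m$ in $[0,K]$, where $K\in\mathbb N$.

\begin{definition}[Observer~\cite{cassez}]
An \emph{observer} $\obs$ is a finite, deterministic and complete TA over
$\Sigma$, without invariants, in which each location carries a set
$S\subseteq\Sigma$ of active sensors. An event outside the current set
changes neither the location nor the clocks. We write $\dtamu$ for the
class of observers of resource $\mu$. An observer without clocks is
\emph{clockless}; it belongs to every $\dtamu$.
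\end{definition}

An event of a run is \emph{observed} if it is in the current set when it
occurs. The \emph{observation} of a run consists of its observed events,
their dates, and its duration. We call $\obs$ \emph{$\Delta$-diagnosing}
if no $\Delta$-faulty run has the same observation as a non-faulty run.
Equivalently, some function of the observation is a diagnoser. We call it
\emph{diagnosing} if this holds for some $\Delta$.

\subsection{Cost of an Observer}
Keeping the set $S$ active costs $r(S)\in\mathbb N$ per time unit. An
observed event that takes the observer from $S$ to $S'$ costs
$\mathit{sw}(S,S')\in\mathbb N$. These \emph{prices} are given by tables,
or as sums of prices of single sensors. \emph{Unit prices} are $r(S)=|S|$
and $\mathit{sw}=0$. Let $\cost(\varrho)$ be the amount $\obs$ pays along
a run $\varrho$ of $A$. Its \emph{mean cost} is
\[
\mc(A,\obs)=\limsup_{t\to\infty}\ \sup_{\dur(\varrho)=t}
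\cost(\varrho)/t .
\]
If $\mc(A,\obs)\le k$ and $\eta>0$, there is a constant $\beta$ with
\begin{equation}\label{eq-affine}
\cost(\varrho)\le(k+\eta)\dur(\varrho)+\beta
\quad\text{for all runs }\varrho .
\end{equation}
Indeed, this holds with $\beta=0$ for runs of duration at least some
$t_0$, and every shorter run is a prefix of a run of duration $t_0$.

\subsection{Synthesis Problems}
For a given observer, diagnosability can be decided and the mean cost
computed~\cite{cassez}. The question left open there is the following,
with the prices made explicit.

\begin{prob}[Bounded Cost Observer]\label{pb-exact}\mbox{}\\
\textsc{Inputs:} A plant $A$, $\Delta\in\mathbb N$, a resource $\mu$,
prices, and a rational $k\ge0$.\\
\textsc{Problem:} Does $\dtamu$ contain a $\Delta$-diagnosing observer of
mean cost at most $k$?
\end{prob}

We also consider a version that relaxes both the bound and the resource.

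\begin{prob}[Relaxed Bounded Cost Observer]\label{pb-relaxed}\mbox{}\\
\textsc{Inputs:} Those of Problem~\ref{pb-exact}, and a rational
$\eps>0$.\\
\textsc{Problem:} Either return a $\Delta$-diagnosing observer, of any
resource, with mean cost at most $k+\eps$, or report correctly that the
answer to Problem~\ref{pb-exact} is ``no''.
\end{prob}

\section{Undecidability of Bounded Cost Synthesis}\label{sec-undec}

All our lower bounds use $\Sigma=\{a_0,a_1,b_0,b_1,c\}$ and, unless
stated otherwise, unit prices.

\subsection{Steering a Plant by Observing It}
We first give the observer a way to choose between two branches of the
plant. The plant runs in one of two copies, and diagnosis is expensive
only while the observer does not know which. Branch $j$ reveals the copy
to an observer that listens to $a_j$. Listening to $a_j$ thus makes
branch $j$ harmless, and the observer can afford this for just one $j$.

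\begin{definition}[Script]
A \emph{script} is a TA $B$ over $\{b_0,b_1,\tau\}$, with at least one
clock, whose locations are divided into \emph{stages} $0,1,2,3$. It
starts in stage $0$, and $\tau$-transitions preserve the stage. A
$b_j$-transition, said to \emph{emit the bit $j$}, resets some clock and
leads from a stage $i$ to stage $i+1\bmod 4$. Some locations may be
declared \emph{errors}. Timelocks are allowed.
\end{definition}

A passage through stages $0,1,2,3$ is a \emph{round}. The \emph{excess}
$\exc(\rho)$ of a run $\rho$ of $B$ is the time it spends in stage $1$
minus the time it spends in stage $3$. A \emph{policy} $\pi$ is a finite
deterministic automaton that reads the emitted bits and has a bit
$\pi(\xi)$ attached to each state $\xi$. A run \emph{follows} $\pi$ if
each bit it emits from stage $0$ is the bit of the current state.

Each stage has a set of words called \emph{probes}:
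\[
\begin{array}{ll}
\text{stages $0$ and $2$:} & b_0,\ b_1,\ c,\ a_0a_1;\\
\text{stage $1$:} & b_0,\ b_1,\ c,\ a_0,\ a_1;\\
\text{stage $3$:} & b_0,\ b_1,\ c.
\end{array}
\]
A set that contains a letter of every probe has at least $4,5,4,3$
elements in stages $0,1,2,3$ respectively.

We turn $B$ into a plant $\widehat B$ with the same clocks. By
strengthening guards, assume that each transition of $B$ establishes the
invariant of its target. We label transitions by words. The first letter
carries the guard and the resets. The others follow without delay,
through fresh locations with invariant $x\le0$ for a clock $x$ just
reset.

At date $0$, $\widehat B$ moves silently to a \emph{safe} or a
\emph{risky} copy of $B$. In both copies each label $b_j$ becomes
$b_jb_j$, except that from stage $0$ of the risky copy it becomes
$a_jb_jb_j$. We also add \emph{exits}. These are unguarded, reset a
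clock, and lead to a sink with no invariant and no transition.
\begin{itemize}
\item In the safe copy every location of $B$ has the exit $c$, and those
  of stage $0$ also have the exit $\tau$.
\item In the risky copy every location of $B$ has the exit $f\,u\,c$ for
  each probe $u$ of its stage. Errors also have the exit $f\,c$.
\end{itemize}
The exits make $\widehat B$ timelock-free.

A run $\rho$ of $B$ has an image $\rho^s$ in the safe copy and an image
$\rho^r$ in the risky copy. Given an observer, call $\rho$ \emph{clean}
if, whenever it emits a bit $j$ from stage $0$, the sensor $a_j$ is off
just before that transition in $\rho^s$.

\begin{lemma}\label{lem-steer}
Let $B$ be a script.
\begin{enumerate}
\item[(a)] Let $\pi$ be a policy and $\theta,\beta\ge0$. Suppose that the
  runs $\rho$ following $\pi$ avoid errors and satisfy
  $\exc(\rho)\le\theta\,\dur(\rho)+\beta$. Then $\widehat B$ has a
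  clockless $1$-diagnosing observer of mean cost at most $4+\theta$.
\item[(b)] Let $\obs$ be diagnosing for $\widehat B$, with mean cost less
  than $5$, and let $\rho$ be clean. Then $\rho$ avoids errors and
  \[
  \cost(\rho^s)\ge4\dur(\rho)+\exc(\rho).
  \]
  If $\rho$ ends in stage $0$, then exactly one sensor $a_j$ is off after
  $\rho^s$. We say that $\obs$ \emph{selects} this $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The observer has the following locations.
\begin{itemize}
\item $\mathit{track}(\xi,i)$, for a state $\xi$ of $\pi$ and a stage
  $i$. It listens to $b_0,b_1,c$, and also to $a_{1-\pi(\xi)}$ if $i=0$,
  to $a_0$ and $a_1$ if $i=1$, and to $a_0$ if $i=2$. On $b_j$ it moves
  to $\mathit{half}(\xi,i,j)$, and on any other observed event to
  $\mathit{wait}$.
\item $\mathit{half}(\xi,i,j)$ listens to $b_j$ and $c$. On $c$ it moves
  to $\mathit{alarm}$. On $b_j$ it moves to $\mathit{off}$ if $i=0$ and
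  $j\ne\pi(\xi)$. Otherwise it moves to
  $\mathit{track}(\xi',i+1\bmod4)$, where $\xi'$ is the $j$-successor of
  $\xi$.
\item $\mathit{wait}$ listens to $c$, on which it moves to
  $\mathit{alarm}$.
\item $\mathit{off}$ and $\mathit{alarm}$ listen to nothing.
\end{itemize}
It starts in $\mathit{track}(\xi_0,0)$, with $\xi_0$ initial in $\pi$.
While the plant follows $\pi$ in either copy, the observer is, between
words, in the matching $\mathit{track}$ location. A deviation from $\pi$
sends it to $\mathit{off}$ in the safe copy and to $\mathit{wait}$ in the
risky copy.

In the safe copy $c$ occurs at most once, and not while the observer is
in $\mathit{half}$ or $\mathit{wait}$. In the risky copy $c$ occurs only
after a fault. So there is no false alarm. A fault finds the observer in
$\mathit{wait}$ or in $\mathit{track}$. In the first case the next $c$
raises the alarm. In the second the plant is not in an error, so the exit
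is $f\,u\,c$ for a probe $u$. The observer sees one letter of $u$, moves
to $\mathit{wait}$ or $\mathit{half}$, and then sees $c$. No time
elapses meanwhile, so the observer is $1$-diagnosing.

Until the plant deviates or exits, the observer uses $4,5,4,3$ sensors
during delays in stages $0,1,2,3$. Afterwards it uses at most $4$. Hence
$\cost(\varrho)\le(4+\theta)\dur(\varrho)+\beta$ for all runs $\varrho$.

(b) By induction on $\rho$, the runs $\rho^s$ and $\rho^r$ have the same
observation and leave $\obs$ in the same state. Let $S$ be its current
set. Suppose that $S$ contains no letter of some probe $u$ of the current
stage, or that $\rho$ ends in an error and $u$ is the empty word. Then
$\rho^r f\,u\,c$ and $\rho^s c$, followed by equal and arbitrarily long
delays, have the same observation. This is impossible. Prefixes of clean
runs are clean, so $\rho$ avoids errors and the inequality holds.

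In stage $0$, the exit $\tau$ followed by long delays shows that the mean
cost is at least $|S|$. So $|S|\le4$, and $S$ consists of $b_0,b_1,c$ and
exactly one of $a_0,a_1$.
\end{proof}

\subsection{Counter Graphs}
A graph is \emph{binary} if each vertex has two outgoing edges, numbered
$0$ and $1$. A sequence of bits then describes a walk from any given
vertex. A finite edge-labelled graph without dead ends can be made
binary, by duplicating edges and by placing a tree of unlabelled edges in
front of the outgoing edges of a vertex. This creates no unlabelled
cycle.

A \emph{counter graph} is a binary graph with an initial vertex $v_0$
whose labelled edges carry an \emph{update} $\inc_i$ or $\dec_i$, or a
\emph{test} $\zero_i$, for $i\in\{1,2\}$. The two counters range over
$\mathbb Z$. We write $\delta_i(e)\in\{-1,0,1\}$ for the effect of the
edge $e$ on counter $i$. A walk is \emph{valid} from a pair of values if
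counter $i$ is $0$ at each $\zero_i$ edge. A nonempty closed walk is
\emph{balanced} if it is valid from some pair and restores that pair. A
\emph{tour} is a nonempty closed walk at $v_0$ that is valid from
$(0,0)$.

The next lemma uses Minsky's prime encoding~\cite{minsky}. It is a
variant of the undecidability of periodic configurations of counter
machines~\cite{bcn}. Machines start with empty counters.

\begin{lemma}\label{lem-graph}
From a deterministic two-counter machine $M$ one can compute a counter
graph $G$ such that every tour ends with the values $(0,0)$, and the
following are equivalent: $M$ halts; $G$ has a tour; $G$ has a balanced
walk.
\end{lemma}

\begin{proof}
For integers $1\le j\le d$ and a rational $\alpha>1$ with
$\alpha j,\alpha d\in\mathbb N$, let $P(d,j,\alpha)$ be the path scheme
\[
\dec_1^{\,j}\,\inc_2^{\,\alpha j}\,
(\dec_1^{\,d}\,\inc_2^{\,\alpha d})^*\,\zero_1\,
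(\dec_2\,\inc_1)^*\,\zero_2 ,
\]
with fresh inner vertices and a cycle for each star. It has a valid
traversal from $(x,0)$ iff $x\in j+d\,\mathbb N$, and this traversal ends
in $(\alpha x,0)$.

Take a vertex for each state of $M$. Associate the primes $2$ and $3$
with its counters, and let $d$ be the prime of the counter used by an
instruction. An increment becomes $P(1,1,5d)$. A decrement of a nonzero
counter becomes $P(d,d,5/d)$. A successful zero test becomes the parallel
schemes $P(d,j,5)$ for $1\le j<d$. Add an edge $\inc_1$ from $v_0$ to the
initial state, and the scheme $\dec_1\dec_1^*\zero_1\zero_2$ from the
halting state to $v_0$. Finally make the graph binary.

A valid walk from $v_0$ and $(0,0)$ reproduces the computation of $M$.
After $t$ instructions, when $M$ has counters $n_1,n_2$, it has the
values $(2^{n_1}3^{n_2}5^t,0)$. So a tour exists iff $M$ halts. A tour
ends in $(0,0)$ and is therefore balanced.

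Conversely, take a balanced walk. It cannot stay in one starred cycle,
since each of these changes counter $1$. So, read cyclically, it consists
of complete schemes and edges out of $v_0$. Counter $2$ is $0$ whenever
it reaches a state of $M$. Each scheme $P$ starts from a positive value
of counter $1$ and increases it, so the walk does not consist of such
schemes only. It thus visits $v_0$, with the values $(0,0)$, and yields a
tour.
\end{proof}

\subsection{Problem~\ref{pb-exact} is Undecidable}

\begin{theorem}\label{thm-exact}
From a two-counter machine $M$ one can compute a plant with three clocks
and five events such that, for unit prices:
\begin{enumerate}
\item[(i)] if $M$ halts, some clockless $1$-diagnosing observer has mean
  cost at most $4$;
\item[(ii)] otherwise every diagnosing observer, of any resource, has
  mean cost greater than $4$.
\end{enumerate}
If (ii) is required only for one given resource $\mu$, a plant with one
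clock suffices. In particular, Problem~\ref{pb-exact} is undecidable for
every fixed resource, with $\Delta=1$ and $k=4$.
\end{theorem}

\begin{proof}
Let $G$ be given by Lemma~\ref{lem-graph}. The plant is $\widehat B$, for
a script $B$ that picks two durations at the start and can replay either
of them at will.

\emph{Timing.} The clocks are $x_0,x_1,x_2$. Two initial $\tau$-moves
reset $x_1$ and $x_2$ at freely chosen dates $0<d_1<d_2<1$. From then on
each clock has the invariant $\le1$ and is reset exactly when it equals
$1$. The three clocks are thus reset at the dates congruent to
$0,d_1,d_2$ modulo $1$. These resets are made by $\tau$-loops, with two
exceptions.
\begin{itemize}
\item In stages $0$ and $2$, a reset of $x_0$ \emph{may} be made by a
  transition that leaves the stage.
\item Stages $1$ and $3$ have a \emph{short} and a \emph{long} version.
  The reset of $x_1$ in the short version, and that of $x_2$ in the long
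  one, \emph{must} be made by the transition that leaves the stage.
\end{itemize}
So a short stage lasts $d_1$ and a long stage lasts $d_2$.

\emph{Control.} The script keeps a vertex of $G$, initially $v_0$. It
also keeps a counter index $i$ and a sign $s\in\{-1,1\}$, chosen by the
initial moves. From stage $0$ it emits either bit $j$ and takes the edge
$e$ numbered $j$. The other stages emit $0$. Stage $1$ is long iff
$s\,\delta_i(e)=1$, and stage $3$ is long iff $s\,\delta_i(e)=-1$. The
round therefore has excess
\begin{equation}\label{eq-round}
(d_2-d_1)\,s\,\delta_i(e).
\end{equation}
If $e$ is labelled $\zero_i$, the sign is chosen anew at the end of the
round. There are no errors.

(i) Let $\pi$ repeat a tour forever. Cut a run following $\pi$ after each
$\zero_i$ round. On each complete piece $s$ is constant and the effect on
counter $i$ is $0$, so the excess is $0$ by~\eqref{eq-round}. On the last
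piece the effect is bounded by the largest absolute counter value along
the tour. Lemma~\ref{lem-steer}(a) applies with $\theta=0$.

(ii) Suppose that a diagnosing observer of resource $(Y,K,1/m)$ has mean
cost at most $4$. Fix $d_1<d_2<1/m$. Consider the runs that leave stages
$0$ and $2$ at the successive positive multiples of $K+2$, and that
always emit from stage $0$ the bit selected by the observer. By
Lemma~\ref{lem-steer}(b) these runs are well defined and clean, for any
number of rounds and any choices of $i$ and of the signs.

At the end of a stage $0$ or $2$, all clocks of the observer exceed $K$.
At the end of a stage $1$ or $3$, those reset on entering the stage lie
in $(0,1/m)$ and the others exceed $K$. So the transitions of the
observer do not depend on which stages are long. Its location and the
vertex of $G$ at the start of a round therefore determine the edge taken,
and the same two data for the next round. Hence all these runs follow one
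ultimately periodic walk $\gamma_0\gamma^\omega$.

As $M$ does not halt, $\gamma$ is not balanced. So there is an $i$ for
which one of the following holds:
\begin{itemize}
\item $\gamma$ has no $\zero_i$ edge and has a nonzero effect on counter
  $i$;
\item two consecutive $\zero_i$ edges of $\gamma\gamma$ enclose a nonzero
  effect on counter $i$.
\end{itemize}
Choose this $i$, and cut $\gamma_0\gamma^\omega$ after each $\zero_i$
edge. On each finite piece let $s$ be the sign of its effect, or $1$ if
the effect is $0$. On an infinite last piece let $s$ be the sign of the
effect of $\gamma$. By~\eqref{eq-round} the excess grows at least
linearly with the number of rounds, while the duration of a round is
bounded. By Lemma~\ref{lem-steer}(b) the mean cost exceeds $4$, a
contradiction.

\emph{One clock.} If $K$ is known, use a single clock, reset at each
change of stage. Let stages $0$ and $2$ last any time, and let short and
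long stages last exactly $d_1=K+1$ and $d_2=K+2$. One initial $\tau$-move
chooses $i$ and $s$. Part~(i) is unchanged. In~(ii), stay $K+1$ time
units in stages $0$ and $2$. All clocks of the observer then exceed $K$
at the end of every stage, and the same argument applies.
\end{proof}

\begin{remark}
Theorem~\ref{thm-exact} shows that Problem~\ref{pb-relaxed} is unsolvable
for $\eps=0$. An algorithm would return an observer iff $M$ halts,
however many clocks it were allowed to add.
\end{remark}

\begin{remark}
The observer of Lemma~\ref{lem-steer}(a) announces faults itself, by
entering $\mathit{alarm}$. So all our lower bounds remain true if the
diagnoser must also be a deterministic TA of the given resource, as
in~\cite{bcd}.
\end{remark}

\section{Inapproximability for Clockless Observers}\label{sec-gap}

In Theorem~\ref{thm-exact}(ii) the mean cost may be very close to $4$.
For clockless observers we now obtain a gap.

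\begin{theorem}\label{thm-gap}
From a two-counter machine $M$ and an integer $\lambda\ge2$ one can
compute a plant with one clock and five events such that, for unit
prices:
\begin{enumerate}
\item[(i)] if $M$ halts, some clockless $1$-diagnosing observer has mean
  cost at most $4+\frac1{\lambda+1}$;
\item[(ii)] otherwise every clockless diagnosing observer has mean cost
  at least $4+\frac{\lambda}{\lambda+1}$.
\end{enumerate}
For the prices $r(\Sigma)=1$, $r(S)=0$ for $S\ne\Sigma$, and
$\mathit{sw}=0$, the two bounds become $\frac1{\lambda+1}$ and
$\frac\lambda{\lambda+1}$. For these prices, the optimal cost of
clockless observers cannot be approximated within any constant factor.
\end{theorem}

A gap in the cost lets us compare two lengths only up to a constant
factor. We therefore record each update by \emph{squaring} a length. On a
doubly logarithmic scale the errors then form a convergent series, and
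the number of updates can be recovered exactly.

\subsection{Transcripts}
Let $G$ be given by Lemma~\ref{lem-graph} and let $D=\lambda^2$. We may
assume that $G$ has a nonempty closed walk at $v_0$. (If not, $M$ does
not halt, and we replace it by a fixed non-halting machine with this
property.)

A \emph{row} is a nonempty sequence of dots $\bullet$ followed by a
separator. A \emph{table} is a nonempty sequence of rows, and its
\emph{size} is its number of dots. A \emph{transcript} is a word
\[
T_0\;e_1T_1\;e_2T_2\cdots e_nT_n\;\$^{\,l}\;\# \qquad(n,l\ge1)
\]
where $e_1\cdots e_n$ is a closed walk at $v_0$ and $T_0$ is one row of
$D^6$ dots. The word $T_t$ is a table if $e_t$ carries an update, and is
empty otherwise. If that update is $o$, we call $T_t$ an
\emph{$o$-table}. We count $T_0$ as an $o$-table for all four updates.

A \emph{check} is a pair $(F,F')$ of disjoint sets of positions of one of
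the following kinds, in either order:
\begin{enumerate}
\item[C1.] the dots of an $o$-table, and the separators of the next
  $o$-table;
\item[C2.] the dots of an $o$-table, and the dots of one row of the next
  $o$-table;
\item[C3.] the dots of the last $\inc_i$-table and those of the last
  $\dec_i$-table before some $\zero_i$ edge, unless both tables are
  $T_0$;
\item[C4.] the positions before the first $\$$, and the positions of the
  letters $\$$.
\end{enumerate}

\begin{lemma}\label{lem-transcript}
If $M$ halts, some transcript has $|F|=|F'|$ for all its checks.
Otherwise every transcript has a check with $|F|>D|F'|$.
\end{lemma}

\begin{proof}
If $M$ halts, take a tour. After an $o$-table of size $x$, let the next
one have $x$ rows of $x$ dots. After $n$ updates $o$ the size is then
$D^{6\cdot2^n}$. A valid test $\zero_i$ is preceded by equally many
$\inc_i$ and $\dec_i$, so C3 holds with equality. Choose $l$ to satisfy
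C4.

Conversely, let a transcript have $|F|\le D|F'|$ for all its checks. By
C1 and C2, successive $o$-tables have sizes $x,x'$ with
$x^2/D^2\le x'\le D^2x^2$. Let $y_n$ be the logarithm in base $D$ of the
size after $n$ updates $o$. Then $y_0=6$ and $|y_{n+1}-2y_n|\le2$, so by
induction
\[
2^{n+2}+2\ \le\ y_n\ \le\ 2^{n+3}-2 .
\]
For distinct $n$ these intervals are at distance at least $4$. By C3, the
logarithms for $\inc_i$ and $\dec_i$ differ by at most $1$ at each
$\zero_i$ edge. So the two updates have occurred equally often there. The
walk is thus a tour, and $M$ halts.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-gap}}
A \emph{marked transcript} is a transcript in which, for one check
$(F,F')$, the positions of $F$ are marked $+$ and those of $F'$ are
marked $-$. Transcripts and marked transcripts form regular languages.
Take a trim deterministic automaton for transcripts, redirect its edges
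$\#$ to the initial state, and make the reachable part binary. In the
resulting graph, every walk from the initial state spells a prefix of a
concatenation of transcripts.

The script has one clock, reset at each change of stage. The bits emitted
from stage $0$ describe a walk in this graph, and the other stages emit
$0$. When the edge taken carries a letter, the script guesses a mark
($+$, $-$ or none). It feeds the marked letter to a trim automaton for
concatenations of marked transcripts, and only guesses that this
automaton can read are allowed. Stage $1$ lasts $1$ if the mark is $+$,
and stage $2$ lasts $\lambda$ if the mark is $-$. In all other cases a
stage takes no time. There are no errors. A complete marked transcript
thus has
\begin{equation}\label{eq-check}
\text{excess } |F| \quad\text{and}\quad
\text{duration } |F|+\lambda|F'| .
\end{equation}

(i) Let $\pi$ repeat a transcript whose checks are all equalities.
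By~\eqref{eq-check}, the runs following $\pi$ satisfy
$\exc(\rho)\le\dur(\rho)/(\lambda+1)+\beta$, where $\beta$ is the length
of the transcript. Apply Lemma~\ref{lem-steer}(a).

(ii) Consider a clockless diagnosing observer of mean cost less than $5$.
Whether a run is clean, and the bit selected after it, depend only on the
bits emitted and not on the marks. Every finite walk of the graph is
followed by some run of the script, because every transcript has a check
C4. So the selections define an infinite word $w$, and all runs that
emit the selected bits are clean.

If $w$ has infinitely many letters $\#$, it is a sequence of transcripts.
Mark each with a check such that $|F|>\lambda^2|F'|$.
By~\eqref{eq-check} we get clean runs of unbounded duration with
$\exc(\rho)\ge\frac{\lambda}{\lambda+1}\dur(\rho)$, and
Lemma~\ref{lem-steer}(b) gives the bound.

Otherwise $w$ ends with an infinite unfinished transcript, which either
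contains no $\$$ or ends in $\$^\omega$. Mark the finished transcripts in
any fixed way. Mark the prefixes of the unfinished one by C4, giving $+$
to the part that is infinite. The time spent in stage $1$ is then
unbounded, and the time spent elsewhere is bounded. The mean cost is at
least $5$, a contradiction.

For the second set of prices, the observer of~(i) pays only in stage $1$
while the plant follows $\pi$, which gives $\frac1{\lambda+1}$. The lower
bound follows from~(ii), since $r(S)\ge|S|-4$. \qed

\begin{remark}
Take $\lambda=3$, $k=17/4$ and $\eps=1/4$. Theorem~\ref{thm-gap} shows
that Problem~\ref{pb-relaxed} is unsolvable, already for clockless $\mu$,
if the returned observer must lie in $\dtamu$.
\end{remark}

\section{Near-Optimal Observers with Two Extra Clocks}\label{sec-approx}

\begin{theorem}\label{thm-approx}
Problem~\ref{pb-relaxed} can be solved in doubly exponential time, for
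all (timelock-free) plants and all prices. The observer returned has the
clocks of $\mu$ and two more. Its maximal constant and the inverse of its
granularity are at most exponential in the size of the input.
\end{theorem}

The two clocks make the cost visible up to a small error, so that an
energy game with perfect information applies. Rounding each delay would
not do this, because a time unit may contain any number of events and a
delay may exceed every constant. We deal with these two cases by retiming
and by shortening runs.

Let $\mu=(Y,K,1/m)$. Multiply all time constants, $\Delta$ and the
switching prices by $m$. This preserves mean costs, so we may assume
$m=1$. Let $K'\ge1$ bound $\Delta$ and the constants of $A$ and $\mu$.
Put $n=|X|+|Y|$ and $\kappa=k+\eps/2$, and let $C$ be the least integer
that bounds $\kappa$ and all rates $r(S)$. Put
$p=\lceil8(n+1)C/\eps\rceil$, so that
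\begin{equation}\label{eq-p}
(2n+2)\,C/p\le\eps/4 .
\end{equation}
All regions below have granularity $1/p$. Let $\mathcal R$ be the region
graph of $A$ with the clocks $Y$ added, all bounds being $K'$. Let $N$ be
its number of vertices plus one. The numbers $C$, $p$ and $N$ are at most
exponential in the size of the input.

\subsection{Histories and Estimates}
We add clocks $z$ and $z'$, with bounds $N$ and $0$, and put
$Y^+=Y\cup\{z,z'\}$. The clock $z'$ is reset at every observed event. The
clock $z$ is reset at the observed events at which $z\ge1$. We call these
events \emph{anchors}. An \emph{elementary guard} states, for each clock
of $Y^+$, that it exceeds its bound, or else which multiple of $1/p$ it
equals or between which two consecutive multiples it lies.

A \emph{history} is a sequence
\[
h=S_0\,(g_1,\sigma_1)(R_1,S_1)\cdots(g_t,\sigma_t)(R_t,S_t)
\]
with $S_i\subseteq\Sigma$, $\sigma_i\in S_{i-1}$, $R_i\subseteq Y$ and
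$g_i$ elementary. A run \emph{has history $h$} if, when the sensors and
the resets of $Y$ are operated as $h$ prescribes, its observed events are
exactly $\sigma_1,\dots,\sigma_t$, and $g_i$ holds when $\sigma_i$
occurs. We only consider histories that some run has.

A \emph{strategy} chooses $S_0$ and each $(R_i,S_i)$ from what precedes
it. Every observer in $\dtamu$ is a strategy that ignores $z$ and $z'$.
Every finite-state strategy is an observer with clocks $Y^+$; on pairs
$(g,\sigma)$ that cannot occur it may behave arbitrarily.

We attach two estimates to $h$.
\begin{itemize}
\item $\est_1(h)$ is the set of pairs (location, region over $X\cup Y^+$)
  in which runs with history $h$ end.
\item $\est_2(h)$ is the analogous set for \emph{pairs} of runs with
  history $h$ and the same observation, the second run being non-faulty.
  An element has two locations, a flag telling whether the first run
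  contains $f$, and a region. The region is over two copies of $X$, over
  $Y^+$, and over a clock with bound $K'$ started at the first fault.
\end{itemize}
Call $h$ \emph{confusing} if in some element of $\est_2(h)$ the flag is
set and the fault clock is at least $\Delta$.

The first estimate is the subset construction used in~\cite{bcd,cassez}.
The second applies it to the twin plant~\cite{tripakis}. We need it
because a diagnoser may use the exact dates of the observation.

\begin{lemma}\label{lem-est}
The estimates of $h\,(g,\sigma)(R,S)$ can be computed in exponential time
from those of $h$ and from $g,\sigma,R,S$. An observer that is a strategy
is $\Delta$-diagnosing iff none of its histories is confusing.
\end{lemma}

\begin{proof}
The pairs of runs above are the runs of a product of two copies of $A$,
the second without $f$. Events of the current set are synchronized and
all other transitions are interleaved. The clocks $Y^+$ are shared, as
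they are reset only at observed events. Each estimate is updated by
firing $\sigma$ under $g$, applying the resets, and closing under delays
and under the transitions that $S$ does not observe. By bisimulation,
these operations are exact on regions. For the second claim, note that
under a given strategy two runs with the same observation have the same
history.
\end{proof}

A history $h$ with last set $S$ is \emph{bad} if it is confusing, or if
$r(S)>\kappa$ and $z>N$ in some element of $\est_1(h)$.

\subsection{Charges}
The anchors cut a run into \emph{completed blocks}, each lasting at least
$1$, and one unfinished block. Consider a completed block and measure
dates by $z$. Let its observed events have dates
$\theta_1\le\dots\le\theta_l<1\le\theta_{l+1}=d$, the last being the
closing anchor. Put $\theta_0=0$, and let $U_i$ be the set active from
$\theta_i$ to $\theta_{i+1}$.

A \emph{cell} is an interval $J=(j/p,(j+1)/p)$ with $0\le j<p$. Let $r_J$
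be the largest $r(U_i)$ such that the open interval
$(\theta_i,\theta_{i+1})$ meets $J$. Put
$\hat d=\min(\lfloor pd\rfloor/p,\,N)$. The \emph{charge} of the block is
\[
\sum_J\frac{r_J-\kappa}{p}\;+\;(r(U_l)-\kappa)(\hat d-1).
\]
We refer to the last term, and to the dates from $1$ to $d$, as the
\emph{tail}. The charge depends only on the history. Indeed, the guards
on $z$ place each date relative to the multiples of $1/p$ up to $N$, and
those on $z'$ tell whether $\theta_i=\theta_{i+1}$.

Let $\ch(h)$ be the sum of the charges of the completed blocks of $h$ and
of all switching prices along $h$. We compare it with the \emph{weight}
$W(\varrho)=\cost(\varrho)-\kappa\,\dur(\varrho)$ of a run.

\begin{lemma}\label{lem-sound}
If a finite-state strategy has no bad history and the charges of its
histories are bounded above, then it is a $\Delta$-diagnosing observer of
mean cost at most $k+\eps$.
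\end{lemma}

\begin{proof}
It is $\Delta$-diagnosing by Lemma~\ref{lem-est}. Let $\varrho$ have
history $h$. Switching prices count equally in $W(\varrho)$ and $\ch(h)$,
so we leave them aside.

In a completed block, a cell $J$ weighs at most $(r_J-\kappa)/p$. If
$d\le N$, the weight of the tail exceeds its charge by at most $C/p$. If
$d>N$, then $r(U_l)\le\kappa$, because the history before the anchor is
not bad. The tail then weighs at most its charge. For the same reason the
unfinished block gains no weight after $z=N$, so it weighs at most $CN$.

There are at most $\dur(\varrho)$ completed blocks. Hence
\[
W(\varrho)\le\ch(h)+(C/p)\dur(\varrho)+CN,
\]
and the mean cost is at most $\kappa+C/p\le k+\eps$.
\end{proof}

\begin{lemma}\label{lem-complete}
If $\obs\in\dtamu$ is $\Delta$-diagnosing and has mean cost at most $k$,
then it has no bad history and the charges of its histories are bounded
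above.
\end{lemma}

\begin{proof}
\emph{No bad history.} By Lemma~\ref{lem-est} no history is confusing.
Suppose that a run reaches $z>N$ with current set $S$. In its last block
nothing is observed from $z=1$ on. Among its states at $z=1,2,\dots,N$,
two lie in the same vertex of $\mathcal R$. The piece between them is
unobserved and lasts at least $1$.

Add a clock that is $0$ at the start of this piece. By bisimulation, from
any state in that vertex there is an unobserved piece that lasts at least
$1$ and returns to the vertex. So the run has unobserved extensions of
unbounded duration, and $r(S)\le k<\kappa$.

To bound the charges, take a history $h$ of $\obs$ and a run with history
$h$ that ends at its last observed event. We turn it into a run whose
weight is almost $\ch(h)$ or more.

\emph{Shortening.} Suppose that a completed block has $d>N$. Its tail, up
to just before the anchor, gives a path of $\mathcal R$ made of delays
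and unobserved transitions. Replace it by a simple path of the same kind
with the same ends. This path can be followed in time at most $N-1$. The
closing event is still an anchor, and now has $d\le N$.

After this anchor $z=z'=0$, and the location and the region over
$X\cup Y$ are as before. By bisimulation the rest of the run can be
replayed with the same transitions and the same elementary guards. As
$\obs$ ignores $z$, it makes the same choices. The charge does not
decrease, since $r(U_l)<\kappa$ and $\hat d$ does not increase. By
repeating this we obtain a run $\varrho$ whose completed blocks all have
$d\le N$, and whose history $h'$ satisfies $\ch(h')\ge\ch(h)$.

\emph{Retiming.} In a completed block of $\varrho$, consider the part
from its start to date $1$, before any transition at date $1$. Let $v$ be
the valuation at its start. Call $\theta\in(0,1)$ \emph{critical} if, for
some $x\in X\cup Y$, either $v(x)+\theta$ is an integer or $\theta$ is
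the date of the last reset of $x$ in this part. There are at most $2n$
critical dates.

Let $\varphi$ be an increasing bijection of $[0,1]$ that fixes the
critical dates and the multiples of $1/p$. Move each transition from its
date $\theta$ to $\varphi(\theta)$. At corresponding instants, a clock
$x$ not yet reset has the value $v(x)+\varphi(\theta)$ in place of
$v(x)+\theta$. A clock last reset at $\theta'$ has the value
$\varphi(\theta)-\varphi(\theta')$ in place of $\theta-\theta'$. In both
cases all comparisons with integers are preserved. Moreover the valuation
of $X\cup Y$ at date $1$ is unchanged. So we still have a run of $A$, and
$\obs$ takes the same transitions on it.

In each cell $J$ without a critical date, choose $\varphi$ so that an
interval of rate $r_J$ fills all but a fraction at most $1/p$ of $J$. The
weight of the block then falls short of its charge in $h'$ by at most
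\begin{itemize}
\item $C/p^2$ for each of these cells, of which there are at most $p$;
\item $C/p$ for each of the other cells, of which there are at most $2n$;
\item $C/p$ for the tail.
\end{itemize}
By~\eqref{eq-p} the total is at most $\eps/4$.

Do this in every completed block, and let $\varrho'$ be the result. Its
unfinished block lasts less than $1$, so it contributes at least $-C$
beyond its switching prices. Therefore
\begin{align*}
\ch(h)\le\ch(h')&\le W(\varrho')+\tfrac\eps4\dur(\varrho')+C\\
&=\cost(\varrho')-(k+\tfrac\eps4)\dur(\varrho')+C .
\end{align*}
By~\eqref{eq-affine}, this is bounded independently of $h$.
\end{proof}

\subsection{Problem~\ref{pb-relaxed} is in 2EXPTIME}
\begin{proof}[Proof of Theorem~\ref{thm-approx}]
The \emph{summary} of a history consists of its last set, its two
estimates, the elementary constraint on $z$ just after its last event,
and, for each cell, the largest rate met so far in the unfinished block.
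There are doubly exponentially many summaries. A summary determines
whether the history is bad and which pairs $(g,\sigma)$ can come next.
With $(g,\sigma)(R,S)$, it determines the next summary and the change in
charge.

Build a game on summaries. The observer first chooses $S_0$. At a
summary, the opponent either takes a loop of weight $0$ or picks a
possible pair $(g,\sigma)$. The observer answers with $(R,S)$, and this
edge is weighted by the change in charge. At a bad summary the only edge
is a loop of weight $1$. After scaling, the weights are integers of at
most exponential magnitude. By Section~\ref{sec-energy} we can decide in
doubly exponential time whether the observer can keep the partial sums
bounded above.

If it cannot, then by Lemma~\ref{lem-complete} the answer to
Problem~\ref{pb-exact} is ``no''. If it can, we compute a positional
strategy. This is a finite-state strategy with no bad history and with
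charges bounded above. By Lemma~\ref{lem-sound} we may return it, after
undoing the scaling of time.
\end{proof}

\begin{corollary}
Let $\mathit{sw}=0$. Suppose that $\dtamu$ contains a
$\Delta$-diagnosing observer, and let $\mathit{opt}$ be the infimum of
the mean costs of such observers. Then a $\Delta$-diagnosing observer of
mean cost at most $\mathit{opt}+\eps$, with a resource as in
Theorem~\ref{thm-approx}, can be computed in doubly exponential time.
\end{corollary}

\begin{proof}
Run the algorithm with tolerance $\eps/2$ for $k=0,\eps/2,\eps,\dots$
until it returns an observer. This happens at the latest for the first
$k>\mathit{opt}$. As $\mathit{opt}\le\max_S r(S)$, there are at most
exponentially many calls.
\end{proof}

\subsection{Problem~\ref{pb-relaxed} is 2EXPTIME-Hard}
A lower bound for Problem~\ref{pb-exact} does not carry over to its
relaxation. We need a gap that holds against every resource.

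\begin{theorem}\label{thm-hard}
For plants with three clocks and five events, and unit prices, it is
2EXPTIME-hard to distinguish the following cases:
\begin{enumerate}
\item[(i)] some clockless $1$-diagnosing observer has mean cost at most
  $4$;
\item[(ii)] no diagnosing observer has mean cost less than $5$.
\end{enumerate}
Hence Problem~\ref{pb-relaxed} is 2EXPTIME-hard, already for $k=4$ and
$\eps=1/2$.
\end{theorem}

\begin{proof}
A language in 2EXPTIME is accepted by an alternating one-tape Turing
machine that uses exponential space and halts on every
branch~\cite{cks}. Let each configuration have two numbered successors, a
halting configuration being its own successor. On a given input, write
configurations as words of a common exponential length $\ell$, with end
markers and with the state attached to the scanned cell. Code each symbol
by a fixed number $t$ of bits.

In the script, stage $0$ lasts exactly one time unit and the other stages
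take no time. This needs one clock, and the excess is always $0$. Stages
$0$ and $2$ may emit either bit; call these the \emph{first} and
\emph{second} bit of the round. Stages $1$ and $3$ emit $0$.

A second clock groups the rounds into \emph{lines} of $1+t\ell$ rounds.
The opening round of a line names a successor of the previous
configuration. It does so by its first bit if that configuration is
existential, and by its second bit otherwise. The first bits of the
remaining rounds spell $\ell$ symbols.

The script enters an error if the first line does not spell the initial
configuration, or if a line has an invalid code, lacks an end marker, or
contains a rejecting state. In addition, once in a run, it may store
three consecutive symbols of a line and start a third clock. This clock
tells when the symbol at the middle position is written in the next line.
The correct symbol is determined by the three stored ones and the two
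opening bits of that line. If a different symbol is written, the script
enters an error. Constants are binary, so the script has polynomial size.

If the machine accepts, let $\pi$ write the correct configurations and
choose accepting successors of existential ones. This needs finite
memory, and no run following $\pi$ meets an error. Now
Lemma~\ref{lem-steer}(a) gives~(i).

Suppose that the machine rejects and that a diagnosing observer has mean
cost less than $5$. All runs emit their bits at the same dates, so the
bit selected after a clean run depends only on the earlier bits. Emit the
selected first bits, and choose second bits that name non-accepting
successors of universal configurations. As long as the lines are correct,
they spell non-accepting configurations. So either some line is
incorrect or a rejecting state appears. In both cases a clean run with
these bits reaches an error, contrary to Lemma~\ref{lem-steer}(b). This
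gives~(ii).
\end{proof}

\section{Conclusion}

The bounded cost problem of~\cite{cassez} has no algorithm, whatever
resource is fixed. Table~\ref{tab-summary} shows the effect of relaxing
the bound, the resource, or both. We leave two questions open: whether
Theorem~\ref{thm-gap} extends to fixed resources with clocks, and whether
one extra clock suffices in Theorem~\ref{thm-approx}.

\begin{table}[ht]
\centering
\caption{Synthesis, by What the Returned Observer Must Satisfy}
\label{tab-summary}
\begin{tabular}{|l|c|c|}\hline
 & Mean cost $\le k$ & Mean cost $\le k+\eps$\\\hline\hline
Resource $\mu$ & Undecidable for & Undecidable for\\
 & every $\mu$ (Thm.~\ref{thm-exact})
 & clockless $\mu$ (Thm.~\ref{thm-gap})\\\hline
Any resource & Undecidable & 2EXPTIME-complete\\
 & (Thm.~\ref{thm-exact})
 & (Thms.~\ref{thm-approx} and~\ref{thm-hard})\\\hline
\end{tabular}
\end{table}

\end{document}
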